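# A short proof of the large deviations of the kernel density estimator in $L^1(\mathbb R^d)$ for reversible Markov processes

Claude

*Autonomous unpublished manuscript*

Lei (2006) obtained large-deviation principles in $L^1(\mathbb R^d)$ for the kernel density estimator $f_n^*$ of a reversible Markov chain and for $\|f_n^*-f\|_1$, and deduced that $f_n^*$ is efficient in the Bahadur sense. We give a short, self-contained proof of all these results under the original hypotheses. Every upper bound comes from one inequality, which bounds the probability of an arbitrary event by the rate of the conditional mean of the empirical measure. Every lower bound comes from one change of measure. No large-deviation theorem and no analytic perturbation theory is used.

*Keywords:* Bahadur efficiency; Donsker–Varadhan entropy; kernel density estimator; large deviations; reversible Markov processes

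## 1. Introduction

Let $\{X_n;\ n\ge0\}$ be a Markov chain on $\mathbb R^d$ with transition kernel $P$, and let $\mathbb P_\nu$ be its law on path space when the initial measure is $\nu$. We work under two hypotheses.

**(H1)** $P$ is irreducible and symmetric with respect to its invariant probability measure $\mu(dx)=f(x)dx$.

**(H2)** For some $N\ge1$, the family $\{(P^Nv)^2;\ \mu(v^2)\le1\}$ is uniformly integrable with respect to $\mu$.

Irreducibility is meant as in Meyn and Tweedie (1993). By their Proposition 10.1.1 and Theorem 10.4.9, an invariant probability measure of an irreducible kernel is unique and is itself an irreducibility measure, that is,
$$\mu\ll\sum_{k\ge1}2^{-k}P^k(x,\cdot)\qquad\text{for every }x.\tag{1.1}$$

Fix a probability density $K$ on $\mathbb R^d$ and write $K_h=h^{-d}K(\cdot/h)$. The empirical measure, the estimator of $f$ and its error are
$$L_n=\frac1{2n}\sum_{i=0}^{n-1}(\delta_{X_i}+\delta_{X_{i+1}}),\qquad f_n^*=K_{h_n}*L_n,\qquad D_n^*=\|f_n^*-f\|_1 .$$
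The usual condition on the bandwidth is
$$h_n\to0,\qquad nh_n^d\to\infty.\tag{1.2}$$

For independent observations, Devroye (1983) proved that $D_n^*$ converges exponentially under (1.2), Louani (2000) found the rate, and Lei *et al.* (2003) treated $f_n^*$ itself. Lei and Wu (2005) passed to uniformly ergodic chains, and Lei (2006) to chains satisfying (H1) and (H2).

Lei's proof, the only one we know, draws on a large body of theory. It uses the large-deviation principle (LDP) for $L_n$ and the spectral theory of uniformly integrable operators of Wu (2000), an abstract Gärtner–Ellis theorem, and Kato's analytic perturbation theory. It takes a Gibbs principle and an approximation lemma from Lei and Wu (2005). It also needs a reduction to rectangular kernels, a tail estimate, and a separate treatment of periodic chains.

We keep Lei's Feynman–Kac operator and the associated change of measure, which goes back to Donsker and Varadhan (1975). The simplification comes from four points.

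- The inequality $\mathbb P_\mu(A)\le\exp\{-nJ(\mathbb E_\mu[L_n\mid A])\}$, where $J$ is the Donsker–Varadhan entropy, holds for every event $A$ (Lemma 3.1). An upper bound is then a matter of cutting an event into $e^{o(n)}$ pieces. This removes the LDP for $L_n$, the Gärtner–Ellis theorem and the one-dimensional rate functions.
- For every kernel and every sample, $D_n^*$ is at most the error of a histogram with $o(n)$ cells plus a deterministic $o(1)$; see (5.1). This removes the reduction of the kernel and the tail estimate.
- One second-order expansion, read off from an eigenvalue equation (Lemma 3.4), replaces perturbation theory. The approximation lemma follows from it by maximizing over a ball (Lemma 3.6).
- The change of measure is made directly against a stationary chain (Lemma 3.7). The resulting bound is uniform in the initial measure, and periodicity plays no role.

Several of these arguments have precedents. Lemma 3.1 carries the conditioning argument of Csiszár (1984) over to reversible chains. Lei (2006, Lemma 3.1) has the corresponding bound for half-spaces, and Cerf (2022) has a related bound for convex sets with an infimum over starting points. Partitioning and counting signs come from Devroye (1983) and Louani (2000). The spectral gap, eigenfunction and duality in Lemmas 3.2, 3.3 and 3.5 are known (Wu 2000), and we reprove them in a few lines each. The argument for the gap is in the spirit of Aida (1998), Hino (2000) and Gong and Wu (2006), and that for the eigenfunction follows an idea of Gross (1972). Lemma 3.6 is a statement of the type of Brøndsted and Rockafellar (1965). The deductions of one theorem from another in Sections 5–7 follow Lei (2006).

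Besides (1.1), we use only textbook facts, chiefly the ergodic theorem and the theorems of Banach–Alaoglu and Dunford–Pettis. Section 2 states the theorems, Section 3 contains the lemmas, and Sections 4–7 give the proofs.

## 2. Main results

Let $L^p=L^p(\mathbb R^d,dx)$, and let $b\mathcal B$ be the space of bounded Borel functions with the supremum norm $\|\cdot\|_\infty$. We write $\langle g,V\rangle=\int gV\,dx$ and $\langle v,w\rangle_\mu=\mu(vw)$. The norm of $L^2(\mu)$ and the corresponding operator norm are both denoted by $\|\cdot\|_\mu$. The weak topology on $L^1$ is $\sigma(L^1,L^\infty)$.

Let $\mathcal P\subset L^1$ be the closed convex set of probability densities $g$ with $g\,dx\ll\mu$. The rate function is
$$J(g)=\sup\{\langle g,\log(u/Pu)\rangle;\ 1\le u\in b\mathcal B\}\quad\text{if }g\in\mathcal P,\qquad J(g)=+\infty\quad\text{otherwise}.$$
By its definition, $J$ is non-negative and weakly lower semi-continuous.

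Fix any $L\ge1$, and let $\mathcal A(L)$ be the set of probability measures $\nu\ll\mu$ with $\|d\nu/d\mu\|_\mu\le L$. For a sequence of events $A_n$, put
$$\underline\ell(A_n)=\liminf_{n\to\infty}\frac1n\log\inf_{\nu\in\mathcal A(L)}\mathbb P_\nu(A_n),\qquad
\overline\ell(A_n)=\limsup_{n\to\infty}\frac1n\log\sup_{\nu\in\mathcal A(L)}\mathbb P_\nu(A_n).$$
The following are Theorems 2.1–2.4 of Lei (2006). Hypotheses (H1) and (H2) are always in force.

**Theorem 2.1.** *Suppose only that $h_n\to0$. The level sets of $J$ are weakly compact. For every Borel set $A\subset L^1$, with weak interior $A^\circ$ and weak closure $\bar A$,*
$$-\inf_{A^\circ}J\le\underline\ell(f_n^*\in A)\le\overline\ell(f_n^*\in A)\le-\inf_{\bar A}J .$$

**Theorem 2.2.** *Suppose (1.2), and let $I(\delta)=\inf\{J(g);\ \|g-f\|_1>\delta\}$. For every $\delta>0$ we have $I(\delta)>0$ and*
$$-I(\delta)\le\underline\ell(D_n^*>\delta)\le\overline\ell(D_n^*\ge\delta)\le-I(\delta-).$$

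**Theorem 2.3.** *Suppose (1.2). For every $g\in L^1$,*
$$\lim_{\delta\to0}\underline\ell(\|f_n^*-g\|_1<\delta)=\lim_{\delta\to0}\overline\ell(\|f_n^*-g\|_1<\delta)=-J(g).$$

For the last result, set
$$\sigma^2(V)=2\sum_{k\ge0}\langle V,P^k(V-\mu(V))\rangle_\mu-\operatorname{var}_\mu(V),\qquad S=\sup_{\|V\|_\infty\le1}\sigma^2(V).$$
The series may oscillate for a periodic chain, so we take its Abel sum. This exists by (3.3) below, and is the ordinary sum whenever the series converges.

Let $\Theta$ be the set of pairs $(P,\mu)$ satisfying (H1) and (H2), and let $\mathcal D$ be a subset of the unit ball of $b\mathcal B$. An $L^1$-valued estimator $T_n=T_n(X_0,\dots,X_n)$ is *$\sigma(L^1,\mathcal D)$-consistent* if $\langle T_n,W\rangle\to\mu(W)$ in $\mathbb P_\mu$-probability for all $W\in\mathcal D$ and all $(P,\mu)\in\Theta$.

**Theorem 2.4.** *We have $S=4\sup_B\sigma^2(1_B)$, where $B$ ranges over the Borel sets, and the following hold.*

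(a) *If $\mathcal D$ is weak\* dense in the unit ball of $L^\infty$ and $T_n$ is $\sigma(L^1,\mathcal D)$-consistent, then*
$$\liminf_{r\to0+}\frac1{r^2}\liminf_{n\to\infty}\frac1n\log\mathbb P_\mu(\|T_n-f\|_1>r)\ge-\frac1{2S}.\tag{2.1}$$
*If also $\|T_n-T_n\circ\theta^N\|_1\le\delta_n\to0$, where $\theta$ is the shift, then (2.1) holds under $\mathbb P_\nu$ for every initial measure $\nu$.*

(b) *Under (1.2),*
$$\lim_{r\to0+}r^{-2}\,\underline\ell(D_n^*>r)=\lim_{r\to0+}r^{-2}\,\overline\ell(D_n^*>r)=-\frac1{2S}.$$

## 3. Preliminary lemmas

We identify a bounded function with the operator of multiplication by it. For $V\in b\mathcal B$, define
$$P^V=e^{V/2}Pe^{V/2},\qquad\Lambda(V)=\log\|P^V\|_\mu .$$
The Markov property gives $\mathbb E_\nu e^{nL_n(V)}=\nu((P^V)^n1)$. Taking $n=1$ and $\nu=\mu$, and using Jensen's inequality, we get the first of the bounds
$$\mu(V)\le\Lambda(V)\le\|V\|_\infty.\tag{3.1}$$
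The second holds because $\|P\|_\mu=1$.

**Lemma 3.1 (Conditioning inequality).** *Let $n\ge1$, $\nu\in\mathcal A(L)$ and $\mathbb P_\nu(A)>0$. The measure $\mathbb E_\nu[L_n\mid A]$ has a density $g_A\in\mathcal P$, and*
$$\mathbb P_\nu(A)\le L\,e^{-nJ(g_A)}.$$

*Proof.* The density exists because $\mathbb P_\nu\ll\mathbb P_\mu$. Let $1\le u\in b\mathcal B$ and $V=\log(u/Pu)$. We apply Schur's test. The Cauchy–Schwarz inequality gives $(Pv)^2\le Pu\cdot P(v^2/u)$, so by symmetry
$$\mu\big(e^V(Pv)^2\big)\le\mu\big(uP(v^2/u)\big)=\mu(e^{-V}v^2).$$
With $v=e^{V/2}w$ this reads $\|P^Vw\|_\mu\le\|w\|_\mu$. Hence
$$\Lambda(\log(u/Pu))\le0.\tag{3.2}$$
Now Jensen's inequality under $\mathbb P_\nu(\cdot\mid A)$ gives
$$\mathbb P_\nu(A)\,e^{n\langle g_A,V\rangle}\le\mathbb E_\nu e^{nL_n(V)}=\langle d\nu/d\mu,(P^V)^n1\rangle_\mu\le L .$$
Take the supremum over $u$. □

**Lemma 3.2.** (a) *$\|1_BP\|_\mu\to0$ as $\mu(B)\to0$; that is, (H2) holds with $N=1$.*

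(b) *The operator $1-P$ is invertible on $\{v\in L^2(\mu);\ \mu(v)=0\}$.*

*Proof.* (a) Hypothesis (H2) says that $\|1_BP^N\|_\mu\to0$ as $\mu(B)\to0$. By symmetry, $\|1_BP^k\|_\mu^2=\|1_BP^{2k}1_B\|_\mu\le\|1_BP^{2k}\|_\mu$. Therefore $\|1_BP\|_\mu^{2^N}\le\|1_BP^{2^N}\|_\mu\le\|1_BP^N\|_\mu$.

(b) Suppose not. As $P$ is self-adjoint, there are unit vectors $v_j$ with $\mu(v_j)=0$ and $\|v_j-Pv_j\|_\mu\to0$. By (a), $(v_j^2)$ is uniformly integrable. For $\rho(dx,dy)=\mu(dx)\sum_{k\ge1}2^{-k}P^k(x,dy)$ we have
$$\int(v_j(x)-v_j(y))^2\,d\rho=2\sum_{k\ge1}2^{-k}\langle v_j,v_j-P^kv_j\rangle_\mu\le2\sum_{k\ge1}k2^{-k}\|v_j-Pv_j\|_\mu\to0 .$$
By (1.1), $\mu\otimes\mu\ll\rho$. So $(v_j(x)-v_j(y))^2$ tends to $0$ in $\mu\otimes\mu$-measure, and then in $L^1(\mu\otimes\mu)$ by uniform integrability. But its integral is $2$. □

Let $Gv=(1-P)^{-1}(v-\mu(v))$, a bounded operator on $L^2(\mu)$. On centred functions, $(1-sP)^{-1}\to G$ as $s\uparrow1$. Hence
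$$\sigma^2(V)=2\langle V,GV\rangle_\mu-\operatorname{var}_\mu(V),\qquad S<\infty.\tag{3.3}$$

**Lemma 3.3 (Tilted chain).** *Let $V\in b\mathcal B$. There is $\phi>0$ with $\mu(\phi^2)=1$ and $P^V\phi=e^{\Lambda(V)}\phi$ in $L^2(\mu)$. Put $\mu_V=\phi^2\mu$ and $f_V=\phi^2f$. There is a kernel $Q$ such that $(Q,\mu_V)\in\Theta$ and:*

(a) *the functional $\Lambda$ of the pair $(Q,\mu_V)$ is $W\mapsto\Lambda(V+W)-\Lambda(V)$;*

(b) *the law $\mathbb Q^V$ of the stationary $Q$-chain satisfies, on $\sigma(X_0,\dots,X_n)$,*
$$\frac{d\mathbb Q^V}{d\mathbb P_\mu}=\phi(X_0)\phi(X_n)\,e^{n(L_n(V)-\Lambda(V))}.$$

*Proof.* The operator $T=e^{-\Lambda(V)}P^V$ is self-adjoint with norm $1$, and $C^{-1}P\le T\le CP$ as kernels for some constant $C$. Since $|\langle v,Tv\rangle_\mu|\le\langle|v|,T|v|\rangle_\mu$, there are unit vectors $v_j\ge0$ with $\langle v_j,Tv_j\rangle_\mu\to1$. Then
$$\|v_j-Tv_j\|_\mu^2\le2-2\langle v_j,Tv_j\rangle_\mu\to0,$$
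so $(v_j^2)$ is uniformly integrable by Lemma 3.2(a).

Pass to a subsequence converging weakly to some $\phi$. Then $\phi\ge0$ and $T\phi=\phi$. If $\phi$ were $0$, then $\mu(v_j)\to0$, and uniform integrability would give $\|v_j\|_\mu\to0$. So $\phi\ne0$. As $\phi\ge C^{-k}P^k\phi$ for all $k$, (1.1) shows that $\phi>0$ $\mu$-almost everywhere. Normalize $\phi$, and take a version that is finite and positive everywhere.

With $u=e^{V/2}\phi$, the eigenvalue equation becomes
$$Pu=e^{\Lambda(V)-V}u\qquad\mu\text{-a.e.}\tag{3.4}$$
Let $Q(x,dy)=u(y)P(x,dy)/Pu(x)$, except on the $\mu$-null set $\{Pu=\infty\}$, where we let $Q(x,\cdot)=P(x,\cdot)$. For every $x$ the measures $Q(x,\cdot)$ and $P(x,\cdot)$ are equivalent, so $Q$ is irreducible. For $\mu$-almost every $x$,
$$Q(x,dy)=\phi(x)^{-1}T(x,dy)\phi(y).$$
Multiplying along a path gives (b).

The unitary map $w\mapsto\phi w$ from $L^2(\mu_V)$ to $L^2(\mu)$ carries $Q$ to $T$ and commutes with multiplications. This proves (a) and the symmetry of $Q$. It also shows that $1_BQ$ has norm $\|1_BT\|_\mu\le C\|1_BP\|_\mu$ on $L^2(\mu_V)$. Since $\mu\ll\mu_V$, the kernel $Q$ satisfies (H2). □

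**Lemma 3.4.** *As $t=\|V\|_\infty\to0$, uniformly in $V$,*
$$\Lambda(V)=\mu(V)+\tfrac12\sigma^2(V)+O(t^3).$$

*Proof.* Put $U=V-\Lambda(V)$ and $q=1-e^{-U}$. By (3.1), $\|U\|_\infty\le2t$, so $q=U-U^2/2+O(t^3)$ uniformly. Rescale $u$ in (3.4) so that $\mu(u)=1$. That equation reads $(1-P)u=qu$, which gives
$$\mu(qu)=0,\qquad u=1+G(qu).$$
For small $t$, the second identity yields in turn $u=O(1)$, $u=1+O(t)$ and $u=1+GV+O(t^2)$ in $L^2(\mu)$. Substituting in the first identity and using $\mu(GV)=0$, we get
$$0=\mu(U)-\tfrac12\mu(U^2)+\langle V,GV\rangle_\mu+O(t^3).$$
In particular $\mu(U)=O(t^2)$, so $\mu(U^2)=\operatorname{var}_\mu(V)+O(t^4)$. Since $\mu(U)=\mu(V)-\Lambda(V)$, the claim follows from (3.3). □

Apply (3.1) and Lemma 3.4 to the tilted chain. For each fixed $V$ we obtain
$$0\le\Lambda(V+W)-\Lambda(V)-\langle f_V,W\rangle=O(\|W\|_\infty^2).\tag{3.5}$$
Here the inequality holds for all $W\in b\mathcal B$, and the estimate holds as $\|W\|_\infty\to0$.

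**Lemma 3.5.** (a) *For $g\in\mathcal P$, $J(g)=\sup_{V\in b\mathcal B}\{\langle g,V\rangle-\Lambda(V)\}$. In particular, $J(f_V)=\langle f_V,V\rangle-\Lambda(V)$.*

(b) *For $0\le a<\infty$, we have $\sup_{J(g)\le a}\int_Bg\,dx\to0$ as $\mu(B)\to0$, and $\{J\le a\}$ is weakly compact.*

*Proof.* (a) By (3.2), $J(g)$ is at most the supremum. Conversely, given $V$, take $u$ as in (3.4) and let $u_m=(u\wedge m)+1/m$. Then $mu_m$ is admissible in the definition of $J$. We have, $\mu$-almost everywhere, $u_m/Pu_m\to e^{V-\Lambda(V)}$ and
$$\frac{u_m}{Pu_m}\ge\frac{(u\wedge m)+1/m}{((Pu)\wedge m)+1/m}\ge1\wedge e^{V-\Lambda(V)}.$$
Fatou's lemma gives $J(g)\ge\langle g,V\rangle-\Lambda(V)$. For $g=f_V$, the supremum is attained at $V$ by (3.5).

(b) Let $s>0$. Expanding $e^{s1_B/2}=1+(e^{s/2}-1)1_B$ on both sides of $P$ gives $\|P^{s1_B}\|_\mu\le1+e^s\|1_BP\|_\mu$. So if $J(g)\le a$, part (a) yields
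$$s\int_Bg\,dx\le a+\Lambda(s1_B)\le a+e^s\|1_BP\|_\mu .$$
Let $\mu(B)\to0$ and then $s\to\infty$ to get the first claim. Thus $\{g/f;\ J(g)\le a\}$ is uniformly integrable, hence relatively weakly compact in $L^1(\mu)$ by the Dunford–Pettis theorem. Multiplication by $f$ embeds $L^1(\mu)$ isometrically in $L^1$, and $\{J\le a\}$ is weakly closed. □

**Lemma 3.6.** *For $g\in\mathcal P$ and $M>0$, there is $V\in b\mathcal B$ with*
$$J(f_V)+M\|g-f_V\|_1\le J(g).$$

*Proof.* By (3.5), $\Lambda$ is the supremum of the affine functions $W\mapsto\Lambda(V)+\langle f_V,W-V\rangle$, so it is weak\* lower semi-continuous on $L^\infty(\mu)$. Hence $\langle g,\cdot\rangle-\Lambda$ attains its maximum over the closed ball of radius $M$ in $L^\infty(\mu)$, at a point $V$ say.

The function $W=M\operatorname{sgn}(g-f_V)$ lies in this ball. By (3.5), the derivative of $\langle g,\cdot\rangle-\Lambda$ at $V$ in the direction $W-V$ is $\langle g-f_V,W-V\rangle$, and it cannot be positive. Therefore, by Lemma 3.5(a),
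$$M\|g-f_V\|_1\le\langle g-f_V,V\rangle=\langle g,V\rangle-\Lambda(V)-J(f_V)\le J(g)-J(f_V).\qquad\square$$

**Lemma 3.7 (Lower bound).** *Let $T_n=T_n(X_0,\dots,X_n)$ be an $L^1$-valued estimator and let $O\subset L^1$ be open in norm. If $\mathbb Q^V(T_n\in O)\to1$ whenever $f_V\in O$, then $\underline\ell(T_n\in O)\ge-\inf_OJ$.*

*Proof.* Let $g\in O$ with $J(g)<\infty$. Lemma 3.6 with $M$ large gives $V$ such that $f_V\in O$ and $J(f_V)\le J(g)$.

For $\nu=b\mu\in\mathcal A(L)$ we have $\frac12\le\mu(b1_{\{b\ge1/2\}})\le L\,\mu(b\ge\frac12)^{1/2}$. Since $\mu\ll\mu_V$, there is $c>0$, independent of $\nu$, with $\mu_V(b\ge\frac12)\ge4c$. Choose $R$ with $\mu_V(\phi>R)\le c$, and let $\varepsilon>0$. By the hypothesis, the ergodic theorem and stationarity, the event
$$\{T_n\in O,\ \ L_n(V)\le\mu_V(V)+\varepsilon\}\cap\{b(X_0)\ge\tfrac12,\ \ \phi(X_0)\le R,\ \ \phi(X_n)\le R\}$$
has $\mathbb Q^V$-probability at least $c$ for all $n\ge n_0$, with $n_0$ independent of $\nu$. By Lemmas 3.3(b) and 3.5(a), on this event
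$$\frac{d\mathbb P_\nu}{d\mathbb Q^V}=\frac{b(X_0)}{\phi(X_0)\phi(X_n)}e^{-n(L_n(V)-\Lambda(V))}\ge\frac{e^{-n(J(f_V)+\varepsilon)}}{2R^2}.$$
Hence $\mathbb P_\nu(T_n\in O)\ge c\,(2R^2)^{-1}e^{-n(J(g)+\varepsilon)}$ for $n\ge n_0$. □

## 4. Proof of Theorem 2.1

The level sets are compact by Lemma 3.5(b). For $W\in b\mathcal B$, put $W_n(y)=\int K(z)W(y+h_nz)\,dz$. Continuity of translations and dominated convergence give $W_n\to W$ in $L^1_{\rm loc}$. Thus
$$\langle f_n^*,W\rangle=L_n(W_n),\qquad\|W_n\|_\infty\le\|W\|_\infty,\qquad W_n\to W\ \text{ in }\mu\text{-measure}.\tag{4.1}$$

### 4.1. Upper bound

Let $F$ be weakly closed. We may assume $\inf_FJ>0$. Take $0\le a<\inf_FJ$. The compact set $\Gamma=\{J\le a\}$ is disjoint from $F$, so $F-\Gamma$ is weakly closed and does not contain $0$. Hence there are $W^1,\dots,W^k\in b\mathcal B$ and $\varepsilon>0$ such that
$$\max_i|\langle g'-g,W^i\rangle|>2\varepsilon\qquad\text{for all }g'\in F,\ g\in\Gamma.$$
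By (4.1) and Lemma 3.5(b), $\langle g,W^i_n-W^i\rangle\to0$ uniformly in $g\in\Gamma$. So for large $n$,
$$\max_i|\langle g',W^i\rangle-\langle g,W_n^i\rangle|>\varepsilon\qquad\text{for all }g'\in F,\ g\in\Gamma.\tag{4.2}$$

The variables $\langle f_n^*,W^i\rangle$ are uniformly bounded. We can therefore cut $\{f_n^*\in F\}$ into $m$ events, with $m$ independent of $n$, on each of which each of these variables varies by at most $\varepsilon$.

Let $\nu\in\mathcal A(L)$, and let $A$ be one of the events with $\mathbb P_\nu(A)>0$. The conditional mean of $\langle f_n^*,W^i\rangle$ given $A$ is $\langle g_A,W^i_n\rangle$, so the two differ by at most $\varepsilon$ on $A$. By (4.2), $g_A\notin\Gamma$. Lemma 3.1 now gives $\mathbb P_\nu(f_n^*\in F)\le mLe^{-na}$. Let $n\to\infty$ and then $a\uparrow\inf_FJ$.

### 4.2. Lower bound

Let $V,W\in b\mathcal B$. Under $\mathbb Q^V$, the mean of $|L_n(W_n-W)|$ is at most $\mu_V(|W_n-W|)$, which tends to $0$ by (4.1). The ergodic theorem then gives $\langle f_n^*,W\rangle\to\langle f_V,W\rangle$ in $\mathbb Q^V$-probability. So Lemma 3.7 applies to $T_n=f_n^*$ and every weakly open set $O$. □

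## 5. Proof of Theorem 2.2

*Part 1. Lower bound.* Apply Theorem 2.1 to the weakly open set $\{g;\ \|g-f\|_1>\delta\}$.

*Part 2. Upper bound.* Write $h=h_n$ and $\eta=(nh^d)^{-1/(4d)}$, so that $\eta\to0$. Cut $[-1/\eta,1/\eta)^d$ into equal cubes $B_1,\dots,B_m$ of side at most $\eta h$, where
$$m=\lceil2/(\eta^2h)\rceil^d\sim2^dn\,(nh^d)^{-1/2}=o(n).$$
Let $B_0$ be the rest of $\mathbb R^d$; then $\mu(B_0)\to0$. Also
$$\omega_n:=\sup_{z\in[-\eta,\eta]^d}\|K(\cdot-z)-K\|_1\to0 .$$

With $\xi=L_n-\mu$, we have $f_n^*-K_h*f=\int K_h(\cdot-y)\,\xi(dy)$. In this integral, move each $y\notin B_0$ to the centre of its cube. Since $|\xi|$ has mass at most $2$, the integral changes by at most $2\omega_n$ in $L^1$. After the move, the cube $B_i$ contributes a function of norm $|\xi(B_i)|$. The set $B_0$ contributes a function of norm at most $L_n(B_0)+\mu(B_0)=\xi(B_0)+2\mu(B_0)$. Thus, for every sample,
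$$D_n^*\le\sum_{i=0}^m|\xi(B_i)|+\varepsilon_n,\qquad\varepsilon_n:=2\omega_n+2\mu(B_0)+\|K_h*f-f\|_1\to0 .\tag{5.1}$$

Let $r>0$. Cut $\{D_n^*>r+\varepsilon_n\}$ into $2^{m+1}$ events according to which of the $\xi(B_i)$ are non-negative. On each such event $A$, (5.1) gives $\xi(W)>r$ for one fixed function $W=\sum_i\pm1_{B_i}$. If $\mathbb P_\nu(A)>0$, taking conditional means gives $\|g_A-f\|_1\ge\langle g_A-f,W\rangle>r$. By Lemma 3.1,
$$\mathbb P_\nu(D_n^*>r+\varepsilon_n)\le2^{m+1}L\,e^{-nI(r)}\qquad\text{for all }\nu\in\mathcal A(L).\tag{5.2}$$
Since $m=o(n)$, we get $\overline\ell(D_n^*\ge\delta)\le-I(r)$ for every $r\in(0,\delta)$.

*Part 3. Positivity.* If $g\in\mathcal P$ and $\|g-f\|_1>r$, take $V=t\operatorname{sgn}(g-f)$ in Lemmas 3.5(a) and 3.4. This gives constants $C,t_0>0$ such that
$$I(r)\ge tr-\tfrac12St^2-Ct^3\qquad\text{for all }r>0,\ 0<t\le t_0.\tag{5.3}$$
The right-hand side is positive for small $t$. □

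**Remark 5.1.** Inequality (5.2) holds for every $n$, and its proof uses neither irreducibility nor (H2).

## 6. Proof of Theorem 2.3

*Part 1. Upper bound.* Closed balls are weakly closed, so Theorem 2.1 gives
$$\overline\ell(\|f_n^*-g\|_1<\delta)\le-\inf\{J(g');\ \|g'-g\|_1\le\delta\}.$$
As $\delta\to0$, the right-hand side tends to $-J(g)$ by lower semi-continuity.

*Part 2. Lower bound.* Theorem 2.2, applied to the tilted chain, shows that $\|f_n^*-f_V\|_1\to0$ in $\mathbb Q^V$-probability for each $V$. So Lemma 3.7 applies to $f_n^*$ and every norm-open set. In particular, $\underline\ell(\|f_n^*-g\|_1<\delta)\ge-J(g)$ for all $\delta>0$. □

## 7. Proof of Theorem 2.4

**Lemma 7.1.** *We have $S=4\sup_B\sigma^2(1_B)$ and $\lim_{r\to0+}I(r)/r^2=1/(2S)$.*

*Proof.* The quadratic form (3.3) is non-negative by (3.1) and Lemma 3.4. So $\sigma$ is an $L^2(\mu)$-continuous seminorm, and it vanishes on constants. If $\|V\|_\infty\le1$, then $V+1=\int_{-1}^11_{\{V>s\}}ds$, whence $\sigma(V)\le2\sup_B\sigma(1_B)$. The functions $V=1_B-1_{B^c}$ give the reverse inequality for the supremum.

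Take $t=\lambda r$ in (5.3), with $\lambda>0$ fixed. This gives
$$\liminf_{r\to0+}\frac{I(r)}{r^2}\ge\sup_{\lambda>0}\Big(\lambda-\frac{S\lambda^2}2\Big)=\frac1{2S}.$$

For the converse, fix $V$ with $\|V\|_\infty\le1$ and $\sigma^2=\sigma^2(V)>0$. Let $t\downarrow0$ and $s=t^{3/2}$. The inequality in (3.5) and Lemma 3.4 give
$$\pm s\langle f_{tV},V\rangle\le\Lambda((t\pm s)V)-\Lambda(tV)=\pm s\,(\mu(V)+t\sigma^2)+O(t^3).$$
Thus $\langle f_{tV}-f,V\rangle=t\sigma^2+o(t)$. With Lemmas 3.4 and 3.5(a), it follows that
$$\|f_{tV}-f\|_1\ge t\sigma^2+o(t),\qquad J(f_{tV})=\tfrac12t^2\sigma^2+o(t^2).$$
Choosing $t=(1+\varepsilon)r/\sigma^2$ shows that $\limsup_{r\to0+}I(r)/r^2\le(1+\varepsilon)^2/(2\sigma^2)$. Let $\varepsilon\downarrow0$ and optimize over $V$. □

We now prove the two parts of the theorem.

(a) Let $O=\{g;\ \|g-f\|_1>r\}$. If $f_V\in O$, the density of $\mathcal D$ gives $W\in\mathcal D$ with $\langle f_V-f,W\rangle>r$. The tilted chain belongs to $\Theta$, so consistency yields
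$$\mathbb Q^V(T_n\in O)\ge\mathbb Q^V(\langle T_n-f,W\rangle>r)\to1 .$$
By Lemma 3.7, for every $L\ge1$ and $r>0$,
$$\underline\ell(\|T_n-f\|_1>r)\ge-I(r).\tag{7.1}$$
Since $\mu\in\mathcal A(L)$, Lemma 7.1 gives (2.1).

Now suppose $\|T_n-T_n\circ\theta^N\|_1\le\delta_n\to0$, and let $\nu$ be any initial measure. By (1.1), some $\nu P^k$ is not singular with respect to $\mu$. It therefore dominates a positive multiple of a probability measure with bounded $\mu$-density. Applying $P$ preserves this property, so $\nu P^{kN}\ge c\beta$ for some $c>0$, $L\ge1$ and $\beta\in\mathcal A(L)$. For large $n$ we have $\|T_n-T_n\circ\theta^{kN}\|_1\le k\delta_n\le r^2$, and the Markov property gives
$$\mathbb P_\nu(\|T_n-f\|_1>r)\ge c\,\mathbb P_\beta(\|T_n-f\|_1>r+r^2).$$
Apply (7.1) at $r+r^2$, and then Lemma 7.1.

(b) For $0<r<1$, Theorem 2.2 places both $\underline\ell(D_n^*>r)$ and $\overline\ell(D_n^*>r)$ between $-I(r)$ and $-I(r-r^2)$. Lemma 7.1 completes the proof. □
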